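# Optimal resolution of ranking hierarchies in directed networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The hierarchy of a directed network is often inferred by minimising agony, a penalty on the links that go against a ranking. Letizia, Barucca and Lillo showed that agony has a resolution limit on the Ranked Stochastic Block Model. We determine how fine a hierarchy can be resolved in this model by any method, and we show that the threshold is attained in polynomial time. With $N$ nodes and link probabilities of order $\rho$, the number of equal classes that can be recovered is of order $N\rho/\log N$, with an explicit sharp constant. A semidefinite relaxation of a centred agony returns the planted ranking exactly up to this threshold, without being given the number of classes. In contrast, no convex penalty on rank differences resolves more than order $\sqrt{N\rho/\log N}$ classes, even if it is chosen after seeing the graph. Iterating agony does not lift this limit.

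## 1 Introduction

Social, biological and financial networks are often organised in tiers, with most links running from lower tiers to higher ones. A standard way to find the tiers is to minimise *agony* [2], which charges each backward link according to the number of ranks it descends. The minimisation is polynomial for convex penalties and NP-hard for concave ones [3]. The Bradley–Terry method [4] and SpringRank [5] also minimise convex penalties on rank differences.

Letizia, Barucca and Lillo [1] introduced the Ranked Stochastic Block Model (RSBM) to test this approach. They found a resolution limit reminiscent of that of modularity [6]. With $R$ classes, agony merges or inverts classes once the ratio of backward to forward link probabilities exceeds order $R^{-2}$. Their simulations indicated that the method, rather than the data, is responsible, and they suggested iterating agony or changing the penalty. This leaves open where the true limit lies and whether a tractable score can reach it.

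For unordered communities the analogous question is well studied. With a fixed number of blocks, exact recovery is governed by a Chernoff-type divergence [7], and in the symmetric model a semidefinite program attains the threshold [8]. That program can already lose tightness with logarithmically many blocks [9], and for much smaller blocks a computational barrier is conjectured [10]. A recent guarantee for general directed block models [11], applied to the RSBM, allows order $(N/\log N)^{1/4}$ classes. Bayesian methods for ordered blocks are developed in [12, 13].

The closest algorithmic results concern noisy sorting. Braverman and Mossel [14] compute the most likely total order when all pairs are compared. Mao, Weed and Rigollet [15] treat sparse comparisons with a common error probability, and Graf, Carpentier and Verzelen [16] estimate level sets of bi-isotonic matrices. The algorithms in [15, 16] localise the nodes in stages and are optimal up to logarithmic factors. They do not give a sharp threshold for recovering classes, and they need link probabilities that are monotone in the ranks, which fails in the RSBM in general.

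Here we find the sharp threshold for exact recovery in the RSBM, for any number of classes, and prove that one semidefinite program attains it. We call this program *relaxed agony*. In a dense graph it recovers classes of only order $\log N$ nodes. The result holds when forward and backward probabilities differ by a constant factor. The class sizes may be arbitrary if all forward links are equally likely, and must be comparable otherwise.

We also prove that all convex penalties stop at the square root of the optimal number of classes. Convex ranking losses were known to be inconsistent for certain preference distributions [17]. The obstruction found here is of a different kind, since it comes from the fluctuations of links between distant classes.

Sections 2 and 3 recall agony and the model. Section 4 treats convex penalties, and Section 5 introduces relaxed agony and states the main theorem. Section 6 concludes. All proofs are in Appendix A.

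## 2 Agony

Let $G=(V,E)$ be a directed graph on $N$ nodes, without loops, with adjacency matrix $X$. A ranking $r$ assigns a number to each node, and nodes of equal rank form a class. A pair $(u,v)$ is *forward* if $r(u)<r(v)$ and *backward* otherwise. The agony of $r$ for a penalty $f$ is
$$A_f(G,r)=\sum_{(u,v)\in E}f\big(r(u)-r(v)\big).$$
The agony $A_d$ of [1] uses integer ranks, with $f(x)=(x+1)^d$ for $x\ge0$ and $f(x)=0$ for $x<0$.

By a *convex penalty* we mean one of the following:

- a convex $f:\mathbb R\to\mathbb R$ with left derivative $f'_-(0)>0$, used with real ranks;
- a convex $f:\mathbb Z\to\mathbb R$ with $f(-1)<f(0)$, used with integer ranks.

**Remarks.**

1. The condition at $0$ says only that a forward link can cost less than a tie.
2. Convex penalties include $A_d$ for $d\ge1$, Bradley–Terry with $f(x)=\log(1+e^x)$, and SpringRank with $f(x)=(x+1)^2$.
3. *Iterated agony* [1] minimises $A_1$ and then subdivides the resulting classes by repeating the minimisation inside each of them.

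## 3 Ranked Stochastic Block Model

The planted ranking $r^*$ has classes $\mathcal C_1,\dots,\mathcal C_R$ of sizes $n_1,\dots,n_R$. Links are independent, and a link from $\mathcal C_i$ to $\mathcal C_j$ has probability
$$P_{ij}=\begin{cases}s& j\le i,\\ p& j=i+1,\\ q& j\ge i+2.\end{cases}$$
Following [1], the hierarchy is *twitter-like* if $p\ge q>s$ and *military-like* if $q=0$.

All parameters may depend on $N$. Put $\rho=\max(p,q,s)$. We assume that, for a fixed $\eta\in(0,1)$,
$$\eta\rho\le p,q,s\le 1-\eta,\qquad |p-s|\ge\eta\rho,\qquad |q-s|\ge\eta\rho. \tag{H1}$$
The case $q=0$ is treated in Corollary 3, and small $s$ in Corollary 4. "With high probability" (w.h.p.) refers to $N\to\infty$.

The difficulty of telling class $i$ from class $k$ is measured, as in [7], by a Chernoff divergence. Define
$$\psi_t(x,y)=-\log\big(x^{1-t}y^t+(1-x)^{1-t}(1-y)^t\big),$$
$$D_{ik}=\max_{0\le t\le1}\sum_{j}n_j\big[\psi_t(P_{ij},P_{kj})+\psi_t(P_{ji},P_{jk})\big],\qquad \Lambda=\sum_{i\ne k}n_ie^{-D_{ik}}. \tag{1}$$
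Roughly, $\Lambda$ counts the nodes that would be misplaced even if the ranks of all other nodes were known.

## 4 Looking for hierarchies with convex penalties

We start with the following question.

*Can the resolution limit be removed by choosing a better convex penalty, or by iterating agony?*

Under a convex penalty, a backward link to a distant node pulls at least as strongly as one to a nearby node. The number of distant links fluctuates by about $\sqrt{N\rho}$, whereas adjacent classes of size $n$ differ by only about $n\rho$ links. The next theorem shows that no choice of penalty escapes this imbalance. An *inversion* is a pair with $r^*(u)<r^*(v)$ and $r(u)>r(v)$.

**Theorem 1.** *Assume (H1) and $N\rho/\log N\to\infty$. For each $\delta\in(0,1)$ there is $c_0=c_0(\eta,\delta)>0$ such that the following holds w.h.p. if all planted classes have at most*
$$L=c_0\sqrt{N\log N/\rho}$$
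*nodes. For every convex penalty $f$, every minimiser of $A_f$ has an inversion or gives the same rank to at least $(1-\delta)N$ nodes. If moreover $p,q>s$, every minimiser of $A_1$ has an inversion, and so does the output of iterated agony.*

With equal classes, convex penalties therefore resolve at most order $\sqrt{N\rho/\log N}$ of them. The statement holds for all $f$ simultaneously, so tuning the penalty on the data does not help.

## 5 Beyond the resolution limit: Relaxed agony

### 5.1 Definition

A ranking gives each pair $(u,v)$ a *type* $\tau_{uv}$. The type is $0$ if the pair is backward, $1$ if $v$ is in the class just above that of $u$, and $2$ otherwise. Put $(\pi_0,\pi_1,\pi_2)=(s,p,q)$. The *centred agony* is the negative log-likelihood
$$\mathcal A(G,r)=\sum_{u\ne v}\big(\lambda_{\tau_{uv}}-w_{\tau_{uv}}X_{uv}\big),\qquad w_\tau=\log\frac{\pi_\tau}{1-\pi_\tau},\quad \lambda_\tau=-\log(1-\pi_\tau). \tag{2}$$
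When $p=q>s$ it equals, up to a positive factor and an additive constant,
$$A_0(G,r)-\theta\,\#\{\text{backward pairs}\},\qquad \theta=\frac{\lambda_1-\lambda_0}{w_1-w_0}. \tag{3}$$
This is agony with $d=0$ minus its mean in a random graph of density $\theta$, an ordered analogue of the constant Potts model [18].

To relax (2), fix an integer $m$, a lower bound on the class sizes. We describe a class by the positions it occupies in the ranking, so the number of classes need not be specified. A *label* is an interval $J=(a,b]\subset(0,N]$ with integer endpoints and length at least $m$. Two labels are *compatible* if they are equal, or one ends where the other starts, or they are separated by a gap of length at least $m$. Compatible labels $J=(a,b]$ and $J'=(a',b']$ determine the type
$$\tau(J,J')=\mathbf 1\{b\le a'\}+\mathbf 1\{b<a'\}.$$

The variables are numbers $y_u(J)$ and a symmetric matrix $Y$, indexed by node–label pairs, with entries $Y_{uv}(J,J')$. The constraints are as follows.

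- **(R1)** $Y$ is positive semidefinite with nonnegative entries. Also $Y_{uv}(J,J')=0$ for incompatible labels, and $Y_{uu}(J,J')=0$ for $J\ne J'$.
- **(R2)** $\sum_{J'}Y_{uv}(J,J')=y_u(J)$ for all $u,v,J$, and $\sum_Jy_u(J)=1$.
- **(R3)** For all $u$ and $J=(a,b]$,
$$\sum_v\sum_{J'\subset(0,a]}Y_{uv}(J,J')=a\,y_u(J),\qquad \sum_vY_{uv}(J,J)=(b-a)\,y_u(J).$$

Thus each pair of nodes has a joint distribution of labels $(J_u,J_v)$, for which we write $\mathbb P_Y$ and $\mathbb E_Y$. Constraint (R3) says that a node labelled $(a,b]$ sees, on average, $a$ nodes below it and $b-a$ in its own class. Pairwise relaxations with cardinality constraints are standard [19]; the choice of labels is what adapts this one to hierarchies.

*Relaxed agony* minimises
$$\mathcal A(G,Y)=\sum_{u\ne v}\mathbb E_Y\big[\lambda_{\tau(J_u,J_v)}-w_{\tau(J_u,J_v)}X_{uv}\big]$$
subject to (R1)–(R3). This is a semidefinite program of polynomial size. Every ranking whose classes have at least $m$ nodes gives a feasible $Y$ with value (2).

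### 5.2 The resolution threshold

We assume
$$m\ge\frac{\eta\log N}{\rho},\qquad n_i\ge m\ \text{ for all } i,\qquad\text{and, if } p\ne q,\quad n_i\le m/\eta\ \text{ for all } i. \tag{H2}$$

The planted ranking can be optimal only if no single node gains by changing class. We show that this condition, with a small margin, makes it optimal over the entire relaxation. Two displaced nodes interact only when the stretches of the hierarchy that they cross overlap. Displacements of length $\ell$ therefore meet the noise of only about $\ell$ nodes, while (R3) makes their cost proportional to $\ell$. This leads to our main result.

**Theorem 2.** *Fix $\varepsilon>0$ and assume (H1) and (H2).*

*(i) If $\Lambda\le N^{-\varepsilon}$, then w.h.p. the planted ranking is the unique minimiser of relaxed agony, and it is found in polynomial time.*

*(ii) If $\Lambda\ge N^{\varepsilon}$, there is a distribution on rankings with $R$ classes of sizes $(1+o(1))n_i$ under which every estimator recovers the ranking with probability $o(1)$. This holds even if the estimator knows the distribution and $p,q,s$.*

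The two parts match. Changing the sizes by factors $1+o(1)$ changes each $D_{ik}$ by such a factor, so it preserves either condition on $\Lambda$ with a smaller $\varepsilon$.

### 5.3 Classes of equal size

In the setting analysed in [1] the threshold is explicit. Put
$$I(x,y)=-2\log\Big(\sqrt{xy}+\sqrt{(1-x)(1-y)}\Big),\qquad R^*=\big(I(p,s)+I(p,q)\big)\frac{N}{\log N}.$$

**Corollary 3.** *Let there be $R\ge2$ classes of equal size. Assume either that $p=q$ and (H1) holds, or that $p,s\in(0,1)$ and $q\in[0,1)$ are fixed with $p\ne s$ and $q\ne s$.*

*If $R\le(1-\varepsilon)R^*$, relaxed agony with $m$ as in (H2) recovers the planted ranking w.h.p. When $q=0$, it is run after adding each missing link with a small constant probability.*

*If $R/R^*$ tends to a finite limit larger than $1$, recovery is impossible in the sense of Theorem 2(ii).*

As an illustration, the simulations in [1] with $N=4096$, $R=32$ and $p=q=0.5$ show agony merging classes at $s=0.002$. For these values the asymptotic formula $R=R^*$ gives $s\approx0.26$.

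### 5.4 Twitter-like hierarchy

The relaxation of (3) tolerates heterogeneous link probabilities. For equal classes it can also be run without any parameter.

**Corollary 4.** *Let $p=q>s$ satisfy (H1).*

*(i) Theorem 2(i) remains true if an adversary, after seeing the graph, adds forward links and deletes backward links. In particular, suppose that links are independent, with probability at least $q$ on forward pairs and at most $s$ on backward pairs. The ranking is then recovered w.h.p., with $m=\lfloor\log N/I(q,s)\rfloor$, whenever*
$$\min_in_i\ge(1+\varepsilon)\frac{\log N}{I(q,s)}.$$

*(ii) In the RSBM with equal classes, $q\le1/2$ and $2\le R\le(1-\varepsilon)R^*$, recovery holds w.h.p. with $\theta$ equal to the observed link density and $m=\lfloor\log N/(6\theta)\rfloor$.*

Part (i) covers twitter-like hierarchies with arbitrary class sizes, including the pyramidal ones proposed in [1].

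## 6 Conclusion

The RSBM has two resolution scales. Convex penalties and iterated agony resolve at most order $\sqrt{N\rho/\log N}$ equal classes, while the data determine order $N\rho/\log N$. Relaxed agony reaches the second scale with the sharp constant, so in the range considered there is no computational barrier to exact recovery.

Our results do not cover weak hierarchies with $|q-s|=o(\rho)$, nor the exact threshold when $p\ne q$ and the class sizes are very unequal. The semidefinite program is polynomial but large, and we have not tested it numerically. A fast algorithm with the same guarantees would be of practical value.

## A Detailed proofs

Put $B_i=n_1+\dots+n_i$, and number the nodes so that $\mathcal C_i$ consists of the integers in $(B_{i-1},B_i]$. Let $W=X-\mathbb EX$, which has zero diagonal. The letters $c,C$ denote positive constants that may change from line to line.

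### A.1 Proof of Theorem 1

We choose a large constant $K$ at the end, and then $c_0$ small in terms of $K$. The constants $c,C$ depend only on $\eta$ and $\delta$. Put $z=\rho L$, so that $z^2=c_0^2N\rho\log N$, $z/\log N\to\infty$ and $L=o(N)$. Let $V_-$ and $V_+$ be the first and the last $\lfloor\delta N/4\rfloor$ nodes, and put $h=Kz/|V_-|=o(\rho)$.

**Step 1: properties of the graph.** By Chernoff bounds, w.h.p. every node has

- at most $4z$ links with any interval of at most $L$ nodes;
- in-degree and out-degree at most $2\rho N$;
- at least $c\rho N$ links to, and at least $c\rho N$ links from, each of $V_-$ and $V_+$.

Call $u$ *ordinary* if all interval sums of row $u$ and of column $u$ of $W$ are at most $7z$ in absolute value. Call $u$ *biased* if this holds after adding $h$ to the entries $W_{uw}$ with $w\in V_-$. We claim that w.h.p. every interval $U$ of $\lfloor L\rfloor$ nodes disjoint from $V_-$ contains a node of each kind.

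Entries with both indices in $U$ contribute at most $5z$ to any such sum. Omit them, so that the rows and columns of different nodes of $U$ become independent. It then suffices that all prefix sums be at most $z$ in absolute value. For the ordinary condition this has probability at least $1-2N\rho/z^2\ge1/2$, by Kolmogorov's inequality.

For the biased condition the same bound holds under the law in which links from $u$ to $V_-$ have probability $s-h$ instead of $s$. The density of that law has second moment
$$\Big(1+\frac{h^2}{s(1-s)}\Big)^{|V_-|}\le N^{CK^2c_0^2}\le N^{1/4}$$
for $c_0$ small. By Cauchy–Schwarz, the true probability is at least $N^{-1/4}/4$. Since $L\ge c_0\sqrt N$, independence and a union bound over $U$ prove the claim.

The rest of the proof is deterministic. For integer ranks, extend $f$ piecewise linearly.

**Step 2: a bound on the slopes.** Suppose that a minimiser $r$ has no inversion and no class of at least $(1-\delta)N$ nodes. Sort the nodes by $r$, breaking ties by their numbers. This only permutes nodes inside planted classes. The rank strictly increases between some sorted positions $j$ and $j+1$ with $\lfloor\delta N/2\rfloor\le j<N-\lfloor\delta N/2\rfloor$.

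Choose a biased $u\in[j-3L,j-L]$ and an ordinary $v\in[j+L+1,j+3L]$. Then $x=r(u)<y=r(v)$. Moreover $r\le x$ on $V_-$ and $r\ge y$ on $V_+$.

Put $g=f'_+(0)>0$, and let $w_0$ have the lowest rank $r_{\min}$. Raising $w_0$ slightly, or by one unit for integer ranks, cannot lower the cost. Hence
$$\sum_{w:\,w_0\to w}f'_+(r_{\min}-r(w))\ \ge\sum_{w:\,w\to w_0}f'_-(r(w)-r_{\min}).$$
Each term on the left is at most $g$, and each term on the right is positive. Using the degree bound and the links from $V_+$ gives $f'_-(y-r_{\min})\le Cg$. Using the links to $V_+$ gives $f'_+(r_{\min}-y)\ge-Cg$.

Lowering a node of highest rank and using $V_-$ gives in the same way $f'_-(r_{\max}-x)\le Cg$ and $f'_+(x-r_{\max})\ge-Cg$. So $f$ is $Cg$-Lipschitz on $[-d,d]$, where $d=\max(y-r_{\min},r_{\max}-x)$.

**Step 3: an improving exchange.** Define
$$\Phi(w)=\frac{f(y-r(w))-f(x-r(w))}{g(y-x)},\qquad \Psi(w)=\frac{f(r(w)-y)-f(r(w)-x)}{g(y-x)}.$$
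Both are bounded by $C$ in absolute value. By convexity they are monotone along the sorted order, and $\Phi\ge1$ on $V_-$. Exchanging the ranks of $u$ and $v$ changes the cost by $g(y-x)$ times
$$\sum_w(X_{uw}-X_{vw})\Phi(w)+\sum_w(X_{wu}-X_{wv})\Psi(w)+O(1). \tag{4}$$

The two differences in (4) have mean zero unless $|w-j|\le5L$. By the choice of $u$ and $v$, the sequences $X_{uw}-X_{vw}+h\mathbf 1\{w\in V_-\}$ and $X_{wu}-X_{wv}$ therefore have prefix sums $O(z)$. The same holds in the sorted order, because corresponding prefixes differ only inside one planted class.

Summation by parts now bounds (4) by $Cz-h|V_-|=(C-K)z$. For $K>C$ this contradicts minimality.

**Step 4: linear agony.** Let $p,q>s$. Cut the planted ranking in two at the class boundary nearest to $N/2$. W.h.p. this ranking has $A_1\le|E|-\eta\rho N^2/5$. A ranking with $(1-\delta)N$ tied nodes has $A_1\ge|E|-4\delta\rho N^2$. We may assume $\delta\le\eta/30$, so such a ranking is not optimal, and every minimiser has an inversion. Subdividing its classes cannot remove that inversion. ∎

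### A.2 From single moves to the relaxation

We allow general weights in (2). The mean cost of giving type $\tau$ to a pair of planted type $\sigma$ is
$$\kappa(\sigma,\tau)=\lambda_\tau-\lambda_\sigma-(w_\tau-w_\sigma)\pi_\sigma.$$
Call the weights *$\gamma$-admissible* if $|w_\tau-w_\sigma|\le1/\gamma$ and $0\le\kappa\le\rho/\gamma$ always, and $\kappa(\sigma,\tau)\ge\gamma\rho$ when exactly one of $\sigma,\tau$ is $0$. When $p=q$ we also require types $1$ and $2$ to have the same weights, and we merge them into type $1$.

Suppose that $u$ alone is moved to another planted class $k$. Write the change in $\mathcal A$ as $g_u(k)-\xi_u(k)$, where $g_u(k)$ is the change computed with $\mathbb EX$ in place of $X$. Let $J_u^*$ be the planted label of $u$. In general a star denotes a planted value.

**Proposition 5.** *Fix $\gamma\in(0,1)$ and assume (H1) and (H2). W.h.p. the following holds for all $\gamma$-admissible weights. If*
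$$\xi_u(k)\le(1-\gamma)g_u(k)\quad\text{for all }u\text{ and }k\ne r^*(u), \tag{5}$$
*then every feasible $Y$ satisfies*
$$\mathcal A(G,Y)-\mathcal A(G,r^*)\ge c\rho\sum_u\big(1-y_u(J_u^*)\big). \tag{6}$$

*Proof.* Here $c,C$ depend only on $\eta$ and $\gamma$.

**Step 1: the cost of displacement.** For $J=(a,b]$ put $\Delta_u(J)=|a-a_u^*|+|b-b_u^*|$. Define
$$H=\sum_{u\ne v}\mathbb P_Y(\text{exactly one of }\tau_{uv},\tau^*_{uv}\text{ is }0).$$
Given $J_u=(a,b]$, the expected numbers of nodes below and above $u$ are $a$ and $N-b$, by (R3). Their planted values are $a_u^*$ and $N-b_u^*$. So, in conditional expectation, at least $\Delta_u(J_u)$ pairs containing $u$ switch between forward and backward. This gives a relaxed form of the Diaconis–Graham inequality [20]:
$$\sum_u\mathbb E_Y\Delta_u(J_u)\le2H. \tag{7}$$

**Step 2: rounding the labels.** We attach two numbers $\alpha(J),\beta(J)$ to each label so that, for compatible labels,
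$$\tau(J,J')=\varphi\big(\alpha(J')-\beta(J)\big), \tag{8}$$
where $\varphi$ depends only on the sign of its argument. We say that $J$ *moves* $u$ if $(\alpha(J),\beta(J))\ne(\alpha_u^*,\beta_u^*)$.

*Case $p=q$.* If $J$ contains midpoints of planted labels, let $\alpha(J)=\beta(J)$ be the midpoint of a longest such label, with ties broken by a fixed rule. Otherwise let it be the least multiple of $m$ in $J$. This point lies in $J$, so (8) holds with $\varphi(x)=\mathbf 1\{x>0\}$. If $J$ moves $u\in\mathcal C_i$, then $J$ misses the midpoint of $J_u^*$ or contains the midpoint of another class at least as large. Either way $\Delta_u(J)\ge n_i/2$.

*Case $p\ne q$.* Round each endpoint of $J$ to the planted boundary $B_k$ at distance less than $m/4$, if there is one, and otherwise to a nearest multiple of $m/4$. Let $\alpha(J)$ and $\beta(J)$ be the rounded left and right endpoints. Endpoints of compatible labels are equal or at least $m$ apart, so (8) holds with $\varphi(x)=\mathbf 1\{x\ge0\}+\mathbf 1\{x>0\}$. If $J$ moves $u$, then $\Delta_u(J)\ge m/4$.

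In both cases $\alpha,\beta$ take values in a set $T$ that has at most $C\ell/m$ points in any interval of length $\ell\ge m$. We use (8) to define $\tau(J,J')$ for incompatible labels too.

A *scale* is a number $2^jm$ with $j\ge0$ an integer. If $J$ moves $u$, let $\ell_u(J)$ be the least scale that is at least $8\Delta_u(J)/\eta$. Otherwise put $\ell_u(J)=0$. Only $O(\log N)$ scales occur. By (7),
$$M:=\sum_u\mathbb E_Y\ell_u\le CH,\qquad \sum_u\mathbb P_Y(u\text{ is moved})\le M/m. \tag{9}$$

If $J$ moves $u$ at scale $\ell$, two locality properties hold.

- **(L1)** The numbers $\alpha(J),\beta(J),\alpha_u^*,\beta_u^*$ lie in $[u-\ell,u+\ell]$.
- **(L2)** If $\alpha_v^*$ or $\beta_v^*$ lies in $[u-\ell,u+\ell]$, then $|v-u|\le2\ell$.

For (L1), the distance from $u\in\mathcal C_i$ is at most $n_i+\Delta_u+m/4\le\ell/2+\ell/8+\ell/8$. For (L2) with $p\ne q$, every class has size at most $m/\eta\le\ell$. For (L2) with $p=q$, the class of $u$ has size at most $\ell$, and any other class whose midpoint is within $\ell$ of $u$ has half-length at most $\ell$.

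**Step 3: properties of the noise.** We use a bound of Bandeira and van Handel [21, Corollary 3.12 and Remark 3.13]. Let a symmetric $k\times k$ matrix have independent centred entries, up to symmetry, bounded by $1$ in absolute value. If the variances in each row sum to at most $\sigma^2$, then its norm exceeds $C\sigma+t$ with probability at most $ke^{-t^2/C}$, for a universal $C$.

We apply it to the symmetric dilations of submatrices of $W$. Together with Bernstein's inequality and $\rho m\ge\eta\log N$, it shows that w.h.p.
$$\|W_{U\times U}\|\le C\sqrt{\rho\ell},\qquad\sum_{u\in U}\big(|W_{uv}|+|W_{vu}|\big)\le C\rho\ell \tag{10}$$
for every scale $\ell$, every interval $U$ of at most $5\ell$ nodes, and every node $v$.

Let $\delta\in(0,1)$ be a small constant, fixed in Step 6, and put $K=100/(\eta\delta^2)$. Call $u$ *noisy at scale $\ell$* if some sum of row $u$ or column $u$ of $W$ over a subinterval of $[u-2\ell,u+2\ell]$ exceeds $\delta\rho\ell$ in absolute value. By the maximal form of Bernstein's inequality, this has probability at most $4e^{-\delta^2\rho\ell/50}$. Hence w.h.p. no node is noisy at a scale $\ell\ge Km$.

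Call $u$ *bad* if it is noisy at some scale. Its row makes it bad with probability at most $N^{-\nu}$, where $\nu=\eta\delta^2/100$, and different rows are independent. An interval of at most $5Km$ nodes thus contains more than $\delta m/(2K)$ such rows with probability at most
$$2^{5Km}N^{-\nu\delta m/(2K)}\le N^{-3}$$
for large $N$. The same holds for columns. Therefore w.h.p.
$$\text{every interval of at most }5Km\text{ nodes contains at most }\delta m/K\text{ bad nodes.} \tag{11}$$
The rest of the proof is deterministic.

**Step 4: decomposition.** Put $\omega(J,J')=w_{\tau(J,J')}$. By (R2),
$$\mathcal A(G,Y)-\mathcal A(G,r^*)=S-\sum_u\mathbb E_Y\xi_u(J_u)-Q, \tag{12}$$
where
$$S=\sum_{u\ne v}\mathbb E_Y\kappa(\tau^*_{uv},\tau_{uv})\ge\gamma\rho H,$$
$$\xi_u(J)=\sum_vW_{uv}\big[\omega(J,J_v^*)-\omega(J_u^*,J_v^*)\big]+\sum_vW_{vu}\big[\omega(J_v^*,J)-\omega(J_v^*,J_u^*)\big],$$
$$Q=\sum_{u,v}W_{uv}\,\mathbb E_Y\big[\omega(J_u,J_v)-\omega(J_u,J_v^*)-\omega(J_u^*,J_v)+\omega(J_u^*,J_v^*)\big].$$

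**Step 5: the interaction term.** We claim that
$$|Q|\le C\,\frac{\log(\rho m)}{\sqrt{\rho m}}\,\rho M=o(1)\,\rho M. \tag{13}$$
By (R1), $Y$ is a Gram matrix. Consequently, for any functions $F_u(J_u)$ and $F'_v(J_v)$,
$$\Big|\sum_{u,v\in U}W_{uv}\mathbb E_YF_uF'_v\Big|\le\|W_{U\times U}\|\Big(\sum_u\mathbb E_YF_u^2\Big)^{1/2}\Big(\sum_v\mathbb E_Y(F'_v)^2\Big)^{1/2}. \tag{14}$$

Up to an additive constant, $\omega(J,J')$ is a combination with bounded coefficients of $\mathbf 1\{\beta(J)<\alpha(J')\}$ and $\mathbf 1\{\beta(J)\le\alpha(J')\}$. It suffices to treat either indicator, which we write as $\chi(\beta,\alpha)$. Only pairs of moved nodes contribute to $Q$. Let $Q_{k\ell}$ be the contribution of the events $\{\ell_u=k,\ \ell_v=\ell\}$. Put $M_\ell=\ell\sum_u\mathbb P_Y(\ell_u=\ell)$, so that $\sum_\ell M_\ell=M$.

Suppose $k\le\ell$. For $x\in T$ define
$$F_u^x=\mathbf 1\{\ell_u=k\}\big(\chi(\beta_u,x)-\chi(\beta_u^*,x)\big),\qquad E_v^x=\mathbf 1\{\ell_v=\ell\}\big(\mathbf 1\{\alpha_v=x\}-\mathbf 1\{\alpha_v^*=x\}\big),$$
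where $\beta_u=\beta(J_u)$ and $\alpha_v=\alpha(J_v)$. Then
$$Q_{k\ell}=\sum_{x\in T}\sum_{u,v}W_{uv}\,\mathbb E_YF_u^xE_v^x.$$
By (L1), $F_u^x=0$ unless $|u-x|\le k$, and $E_v^x=0$ unless $|v-x|\le\ell$. Both take values in $\{0,\pm1\}$. Hence
$$\sum_{x,u}\mathbb E_Y(F_u^x)^2\le C\,\frac km\,\frac{M_k}{k},\qquad\sum_{x,v}\mathbb E_Y|E_v^x|\le\frac{2M_\ell}{\ell}.$$

Apply (14) on $U=[x-\ell,x+\ell]$, use the first part of (10), and sum over $x$ by Cauchy–Schwarz. This gives
$$|Q_{k\ell}|\le C\sqrt{\rho/m}\,\sqrt{M_kM_\ell}. \tag{15}$$
Alternatively, bound $|F_u^x|$ by $1$ and use the second part of (10) on $[x-k,x+k]$. This gives
$$|Q_{k\ell}|\le C\rho\,(k/\ell)\,M_\ell. \tag{16}$$
The case $k>\ell$ is symmetric, with rows and columns exchanged.

Use (15) when the ratio of the two scales is at most $\rho m$. Each scale has $O(\log(\rho m))$ such partners. Use (16) for the other pairs, whose total is at most $CM/m$ by geometric summation. This proves (13).

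**Step 6: the single-node terms.** Suppose that $J$ moves $u$ at scale $\ell$. The values $\alpha_v^*,\beta_v^*$ are nondecreasing in $v$. By (L1) and (L2), $\xi_u(J)$ is therefore a combination, with bounded coefficients, of at most four sums of row or column $u$ over subintervals of $[u-2\ell,u+2\ell]$.

It follows that $|\xi_u(J)|\le C\delta\rho\ell$ unless $u$ is bad and $\ell<Km$. All terms other than these exceptions contribute at most $C\delta\rho M$ to $\sum_u\mathbb E_Y\xi_u$. To treat the exceptions, call $J$ *regular* if it has the same $(\alpha,\beta)$ as some planted label.

*Irregular labels.* By (10), $|\xi_u(J)|\le C\rho Km$. By (R3),
$$y_u(J)\le\frac1m\sum_vY_{uv}(J,J)\le\frac1m\sum_vy_v(J).$$
For a given $J$, at most $\delta m/K$ bad nodes have $\ell_u(J)<Km$, by (L1) and (11). An irregular label moves every node that carries it. By (9), the total contribution is at most
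$$C\rho Km\cdot\frac{\delta m}{K}\cdot\frac1m\cdot\frac Mm=C\delta\rho M.$$

*Regular labels.* If $J$ corresponds to the planted class $k$, then $\xi_u(J)=\xi_u(k)\le(1-\gamma)g_u(k)$ by (5). Here
$$g_u(k)=\sum_{0<|v-u|\le2Km}\Big[\kappa\big(\tau^*_{uv},\tau(J,J_v^*)\big)+\kappa\big(\tau^*_{vu},\tau(J_v^*,J)\big)\Big].$$
Multiply by $y_u(J)$, sum over the regular exceptions $(u,J)$, and split the term of each $v$ according to whether $J_v$ moves $v$.

If $v$ is not moved, $J_v^*$ may be replaced by $J_v$, and we obtain terms of $S$. None is counted twice, because the events "only $u$ is moved" and "only $v$ is moved" are disjoint. Since $\kappa\ge0$, these terms sum to at most $S$.

If $v$ is moved, it is paired with at most $\delta m/K$ bad nodes $u$, by (11). By (9), these terms sum to at most $C\delta\rho M$.

Altogether $\sum_u\mathbb E_Y\xi_u\le(1-\gamma)S+C\delta\rho M$. With (9), (12) and (13),
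$$\mathcal A(G,Y)-\mathcal A(G,r^*)\ge\big(\gamma^2-C\delta-o(1)\big)\rho H\ge\tfrac12\gamma^2\rho H$$
for $\delta$ small. Since $\Delta_u(J)\ge1$ for $J\ne J_u^*$, inequality (7) gives (6). ∎

### A.3 Proof of Theorem 2

For $x,y\in[\eta\rho,\rho]$ with $\rho\le1-\eta$, both $\psi_{1/2}(x,y)$ and the Bernoulli relative entropy are within constant factors of $(x-y)^2/\rho$. Taking $t=1/2$ in (1) gives, for $i<k$,
$$D_{ik}=D_{ki}\ge c\rho\,(n_i+\dots+n_k). \tag{17}$$

**Part (i).** For the weights (2), $\kappa(\sigma,\tau)$ is the relative entropy of $\pi_\sigma$ with respect to $\pi_\tau$. So these weights are $\gamma$-admissible for small $\gamma$, and $g_u(k)\le CD_{ik}$ for $u\in\mathcal C_i$.

The variable $Z=\xi_u(k)-g_u(k)$ is the log-likelihood ratio of the move. The function $-\log\mathbb Ee^{tZ}$ is the sum in (1) with $n_i$ replaced by $n_i-1$. Markov's inequality at the maximising $t$ of (1) gives
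$$\mathbb P\big(Z>-\gamma g_u(k)\big)\le Ce^{-(1-C\gamma)D_{ik}}.$$
Sum over $u$ and $k$, separating the pairs with $D_{ik}>3\log N$. The probability that (5) fails is at most $CN^{3C\gamma}(\Lambda+N^{-1})$, which tends to zero for $\gamma$ small. Proposition 5 then shows that the planted ranking is the unique minimiser.

By (6), a solution whose value is within a small multiple of $\rho$ of the optimum has $y_u(J_u^*)>1/2$ for every $u$. Positive semidefiniteness was used only in (14), which holds with additive error $N^{O(1)}\sqrt\zeta$ if the least eigenvalue of $Y$ is at least $-\zeta\ge-1$. Inverse-polynomial accuracy therefore suffices, and the ellipsoid method achieves it in polynomial time.

**Part (ii).** We randomise a small set of nodes, in the spirit of the lower bound in [22].

Pairs with $D_{ik}>3\log N$ contribute at most $1/N$ to $\Lambda$. By (17) and (H2), the other pairs have $|i-k|\le C$ and span at most $C\log N/\rho$ nodes. Let $k(i)$ minimise $D_{ik}$ over $k\ne i$, put $D_i=D_{i,k(i)}$, and let $\mathcal I=\{i:D_i\le3\log N\}$. Then
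$$\sum_{i\in\mathcal I}n_ie^{-D_i}\ge cN^\varepsilon.$$

For each $i\in\mathcal I$, mark $\lceil n_i/\log N\rceil\le C/\rho$ nodes of $\mathcal C_i$. Independently place each of them in class $i$ or class $k(i)$ with equal probabilities. Every class size changes by $O(1/\rho)=o(m)$. This defines the distribution on rankings.

Consider a marked node $u$ that stays in class $i$. Write the log-likelihood ratio for moving it to $k(i)$ as $Z_u+\Xi_u$, where $Z_u$ comes from pairs with unmarked nodes and $\Xi_u$ from pairs with marked nodes.

The function $-\log\mathbb Ee^{tZ_u}$ is strictly concave, vanishes at $0$ and $1$, and is at most $D_i$ on $[0,1]$. Tilt the law by $e^{tZ_u}$ at its maximiser $t$. Under the tilted law $Z_u$ has mean zero. It is a sum of at most $C\log N/\rho$ bounded independent terms, each of variance $O(\rho)$, and at least $m/2$ of them have variance at least $c\rho$. Its variance is thus of order $\log N$.

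By the central limit theorem, the tilted probability that $(\log N)^{1/3}\le Z_u\le(\log N)^{2/3}$ tends to $1/2$, uniformly in $u$. Undoing the tilt,
$$\mathbb P\big(Z_u\ge(\log N)^{1/3}\big)\ge e^{-D_i}N^{-o(1)}.$$

The events "$u$ stays and $Z_u\ge(\log N)^{1/3}$" are independent over marked nodes. Their probabilities sum to at least $N^{\varepsilon-o(1)}$, so w.h.p. one of them occurs. Take the first such $u$, and condition on the ranking and on all links that involve unmarked nodes. Only $O(1/\rho)$ marked nodes lie in classes close enough to affect $\Xi_u$, and each contributes $O(\rho)$ in mean absolute value. Thus the conditional mean of $|\Xi_u|$ is $O(1)$, and w.h.p. $Z_u+\Xi_u>0$.

The prior is uniform on its support, so w.h.p. the true ranking is not a mode of the posterior. Choosing a posterior mode maximises the probability of exact recovery. Every estimator therefore succeeds with probability $o(1)$. ∎

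### A.4 Proof of Corollary 3

Put $n=N/R$ and $\bar I=I(p,s)+I(p,q)$, so that $n\bar I=(R^*/R)\log N$. In both ranges of $R$ we have $n\ge c\log N/\rho$, so (H2) can be met. Note that $\psi_t(x,y)+\psi_t(y,x)$ is concave and symmetric about $t=1/2$, where it equals $I(x,y)$.

If $p=q$, then $D_{ik}=|i-k|\,n\bar I$. So $\Lambda$ is of order $Ne^{-n\bar I}=N^{1-R^*/R}$, and Theorem 2 applies.

Now let $p,q,s$ be fixed and positive. Suppose $1<i<k<R$. The sum in (1) contains one class for each of the pairs $(p,s)$, $(s,p)$, $(q,p)$ and $(p,q)$, and nothing else if $k=i+1$. Thus $D_{ik}\ge n\bar I$, with equality for adjacent classes. By (17), the terms of $\Lambda$ decay geometrically in $|i-k|$, and those involving class $1$ or class $R$ total $O(ne^{-cn})$, which is at most a negative power of $N$. Hence $\Lambda\le CN^{1-R^*/R}+N^{-c}$, and $\Lambda\ge(1-3/R)N^{1-R^*/R}$. Theorem 2 applies again.

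Finally let $q=0$. Adding each missing link with probability $\zeta$ gives an RSBM with positive parameters. Since $R^*$ is continuous in the parameters, recovery follows for $\zeta$ small.

For the converse with $q=0$, repeat the proof of Theorem 2(ii) with one marked node in each class $i=3,6,\dots$ up to $R-2$, and with $k(i)=i+1$. Types between marked nodes never change, so $\Xi_u=0$. Tilt at $t=1/2$. The tilted law excludes the links on which $Z_u=-\infty$. Under it, $Z_u$ is a sum of bounded independent terms with mean $O(1)$ and variance of order $\log N$. So $\mathbb P(Z_u>0)\ge N^{-R^*/R-o(1)}$. There are $N^{1-o(1)}$ marked nodes, and the conclusion follows as before. ∎

### A.5 Proof of Corollary 4

**Part (i).** This is the monotonicity argument of Feige and Kilian [23], applied to the relaxation of (3). Adding a forward link leaves the planted value unchanged and lowers no other value. Deleting a backward link lowers the planted value by $1$ and any other value by at most $1$. The planted ranking therefore remains the unique minimiser.

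The heterogeneous model can be coupled to the RSBM through such changes. Taking $t=1/2$ in (1) gives $D_{ik}\ge|i-k|\,I(q,s)\min_jn_j$, so $\Lambda=O(N^{-\varepsilon})$.

**Part (ii).** The fraction of forward pairs lies in $[1/4,1/2]$. Hence w.h.p. the observed density satisfies
$$s+\tfrac14(q-s)-o(q)\le\theta\le s+\tfrac12(q-s)+o(q).$$
Keep $w_0,w_1$ as in (2) and set $\lambda_1-\lambda_0=\theta(w_1-w_0)$. These weights are admissible.

A single move between equal classes changes the number of backward pairs by exactly one. So replacing the value of $\theta$ in (3) by the observed density leaves $\xi_u(k)$ unchanged, and changes $g_u(k)\ge c\log N$ by $O(\rho)$. Condition (5) thus persists with a smaller $\gamma$.

Apply Proposition 5 with the deterministic bound $m_0=\lfloor\log N/(7q)\rfloor$. We have $q/4\le\theta\le q$ and $I(q,s)\le-\log(1-q)\le1.39\,q$, so $m_0\le m\le N/R$. Raising the bound from $m_0$ to $m$ shrinks the feasible set and keeps the planted ranking in it. The planted ranking is therefore still the unique minimiser. ∎

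## References

[1] E. Letizia, P. Barucca, F. Lillo. Resolution of ranking hierarchies in directed networks. arXiv:1608.06135.

[2] M. Gupte, P. Shankar, J. Li, S. Muthukrishnan, L. Iftode. Finding hierarchy in directed online social networks. WWW 2011.

[3] N. Tatti. Tiers for peers: a practical algorithm for discovering hierarchy in weighted networks. *Data Min. Knowl. Discov.* 31 (2017).

[4] R. A. Bradley, M. E. Terry. Rank analysis of incomplete block designs I. *Biometrika* 39 (1952).

[5] C. De Bacco, D. B. Larremore, C. Moore. A physical model for efficient ranking in networks. *Sci. Adv.* 4 (2018).

[6] S. Fortunato, M. Barthélemy. Resolution limit in community detection. *PNAS* 104 (2007).

[7] E. Abbe, C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. FOCS 2015.

[8] B. Hajek, Y. Wu, J. Xu. Achieving exact cluster recovery threshold via semidefinite programming: extensions. *IEEE Trans. Inf. Theory* 62 (2016).

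[9] S. Guo, E. X. Fang, J. Lu. Tightness and error exponents of SDP with logarithmically many communities. arXiv:2610.09303.

[10] Y. Chen, J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *JMLR* 17 (2016).

[11] B. Aalipur, Y. Qin. Exact recovery by neighborhood smoothing in directed stochastic block models. arXiv:2601.16427.

[12] T. P. Peixoto. Ordered community detection in directed networks. *Phys. Rev. E* 106 (2022).

[13] L. Santi, N. Friel, P. De Blasi. Ordering stochastic block models via prior transitivity. arXiv:2606.22148.

[14] M. Braverman, E. Mossel. Noisy sorting without resampling. SODA 2008.

[15] C. Mao, J. Weed, P. Rigollet. Minimax rates and efficient algorithms for noisy sorting. ALT 2018.

[16] M. Graf, A. Carpentier, N. Verzelen. Optimal level set estimation for non-parametric tournament and crowdsourcing problems. arXiv:2408.15356.

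[17] J. C. Duchi, L. Mackey, M. I. Jordan. The asymptotics of ranking algorithms. *Ann. Statist.* 41 (2013).

[18] V. A. Traag, P. Van Dooren, Y. Nesterov. Narrow scope for resolution-limit-free community detection. *Phys. Rev. E* 84 (2011).

[19] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

[20] P. Diaconis, R. L. Graham. Spearman's footrule as a measure of disarray. *J. R. Stat. Soc. B* 39 (1977).

[21] A. S. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44 (2016).

[22] A. Y. Zhang, H. H. Zhou. Minimax rates of community detection in stochastic block models. *Ann. Statist.* 44 (2016).

[23] U. Feige, J. Kilian. Heuristics for semirandom graph problems. *J. Comput. Syst. Sci.* 63 (2001).
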